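# How Large a Margin Can Rectifier Networks Achieve on Unions of Convex Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two pattern sets in the unit ball of $\mathbb R^n$, each split into at most $L$ pieces, such that the convex hulls of pieces from different classes are at least $2\gamma$ apart. We prove that a deep rectifier network with $\mathrm{poly}(L,n,1/\varepsilon)$ units and weight matrices of spectral norm at most one can retain a fraction $\alpha$ of every distance in the ball while separating the sets with margin $\sqrt{1-\alpha^2}\,(\gamma-\varepsilon)$. As $L$ grows, no map achieves a better trade-off in the worst case. More generally, such networks approximate every max–min formula of 1-Lipschitz affine functions at polynomial cost. In contrast, the best worst-case margin of one hidden layer of any width, and of any feature map fixed in advance, is $L^{-\Theta(1/\gamma^2)}$, provided that $\gamma\le 1/32$ and $\log_2L\ge\gamma^{-8}$. In that range the same exponent governs learning from correlational statistical queries.

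## 1. Introduction

An et al. (2015) proposed to explain rectifier networks through two ideas. The first is a data model, in which each class is a union of pieces whose convex hulls avoid those of the other class. The second is distance preservation, which turns a margin in the output layer into a margin in the input space. They showed that two distance preserving layers make such data linearly separable.

Their aim was maximum margin classification, and for this the reverse implication is also needed: a margin present in the data must survive to the output layer. Their construction does not ensure this. It uses one unit for every pair of pieces, and normalizing these units costs a power of the number of pieces.

Recent universality theorems show that networks with spectral norms at most one are dense in the 1-Lipschitz maps (Goujon, 2026; Murari et al., 2026). The margin can therefore be recovered by some network, but density does not say that the network is small. At the other extreme, one random hidden layer already makes finite sets separable (Ghosal et al., 2022), and one may ask how much of the margin it can keep. This paper answers both questions for the data model of An et al.

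The contributions are as follows. **1) Optimal margin at polynomial size.** Deep networks of polynomial size attain the worst-case optimal trade-off between margin and distance preservation (Theorem 5). **2) Efficient approximation of max–min formulas.** Any formula built from 1-Lipschitz affine functions by maxima, minima and averages is approximated by a polynomial-size network with spectral norms at most one (Theorem 4). **3) The tight exponent for shallow representations.** A single layer always achieves margin $(4L)^{-12/\gamma^2}$ (Theorem 7). For $\gamma\le1/32$ and $\log_2L\ge\gamma^{-8}$, neither a trained single layer nor a fixed feature map can guarantee more than $L^{-c/\gamma^2}$ (Theorem 8).

**Notations:** $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\mathrm{CH}$ for the convex hull and $t_+=\max(0,t)$, applied coordinatewise to vectors. Throughout, $0<\varepsilon<1$.

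Section 2 defines the model. Section 3 constructs the deep networks. Sections 4 and 5 give the matching bounds for a single layer, and Section 6 discusses related work and open questions.

## 2. Decomposition of Pattern Sets with a Margin

**Definition 1** *Nonempty sets $\mathcal X_1,\mathcal X_2\subset\mathbb B$ are $(L,\gamma)$-separable, where $\gamma>0$, if each $\mathcal X_k$ is a union of at most $L$ pieces $\mathcal X_k^i$ such that*
$$\mathrm{dist}\big(\mathrm{CH}(\mathcal X_1^i),\mathrm{CH}(\mathcal X_2^j)\big)\ge2\gamma\quad\text{for all }i,j.$$

This is the disjoint convex hull decomposition of An et al. (2015) with a margin. The sets may be infinite. By convex separation there are affine functions $\ell_{ij}$ with unit gradients such that $\ell_{ij}\ge\gamma$ on $\mathcal X_1^i$ and $\ell_{ij}\le-\gamma$ on $\mathcal X_2^j$. Hence
$$f=\max_i\min_j\ell_{ij}\tag{1}$$
is at least $\gamma$ on $\mathcal X_1$ and at most $-\gamma$ on $\mathcal X_2$.

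**Definition 2** *A contractive layer is a map $z\mapsto(W^Tz+b)_+$ with $\|W\|\le1$. A contractive network is a cascade of such layers followed by a 1-Lipschitz affine map. A map $\Phi$ into a Hilbert space achieves margin $\mu$ if some function $\langle u,\Phi(x)\rangle+b$ with $\|u\|\le1$ is at least $\mu$ on $\mathcal X_1$ and at most $-\mu$ on $\mathcal X_2$.*

Contractive networks are 1-Lipschitz. As a baseline, a normalized version of the construction of An et al. consists of the two contractive layers
$$z_{ij}=L^{-1}(\gamma-\ell_{ij}(x))_+,\qquad y_i=\Big(2\gamma L^{-3/2}-L^{-1/2}\sum_jz_{ij}\Big)_+.$$
The output $L^{-1/2}\sum_iy_i$ vanishes on $\mathcal X_2$ and is at least $2\gamma/L^2$ on $\mathcal X_1$. This guarantees margin $\gamma/L^2$.

## 3. From Decompositions to Optimal Margins: The Role of Depth

### 3.1. From Nonnegative Factorizations to Networks

A function on $\mathcal X\times\mathcal X$ has *nonnegative rank at most $K$* if it equals $\sum_{r=1}^Ku_r(x)v_r(y)$ with all $u_r,v_r\ge0$. This rank is subadditive, and it does not increase under multiplication by $u(x)v(y)$ with $u,v\ge0$.

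The next lemma converts a factorization of the loss in squared distance into a network. The network never has to compute the factors, so they may be arbitrary functions.

**Lemma 3** *Let $\Phi_0:\mathcal X\to\mathbb R^{n_0}$ and $\Phi_1:\mathcal X\to\mathbb R^{n_1}$ be bounded maps on any set. Suppose that*
$$S(x,y)=\|\Phi_0(x)-\Phi_0(y)\|^2-\|\Phi_1(x)-\Phi_1(y)\|^2$$
*is at most $D$ and has nonnegative rank at most $K\ge1$. Then a contractive network $F$ of width $n_0+n_1+2K$ and depth $T=\lceil(1+KD/\varepsilon^2)^2\rceil$ satisfies $\|F(\Phi_0(x))-\Phi_1(x)\|\le\varepsilon$ for all $x\in\mathcal X$.*

**Proof:** Write $S(x,y)=4\,\mathbf p(x)^T\mathbf q(y)$ with $\mathbf p,\mathbf q:\mathcal X\to[0,\infty)^K$. If a term vanishes identically, set both of its factors to zero. Every other term has $\sup p_r\cdot\sup q_r\le D/4$, and we rescale its factors so that $\sup q_r=\varepsilon/(2\sqrt K)$. Then
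$$\|\mathbf q(x)\|\le\varepsilon/2,\qquad\|\mathbf p(x)\|\le KD/(2\varepsilon).\tag{2}$$
Since $S(x,x)=0$, the vectors $\mathbf p(x)$ and $\mathbf q(x)$ have disjoint supports. Therefore $(\mathbf p-\mathbf q)_+=\mathbf p$.

For a map $Z$, write $d_Z=\|Z(x)-Z(y)\|^2$. Symmetry of $S$ gives $(\mathbf p(x)-\mathbf p(y))^T(\mathbf q(x)-\mathbf q(y))=-S/2$, so
$$d_{\mathbf p-\mathbf q}=d_{\mathbf p}+d_{\mathbf q}+S.\tag{3}$$
For $l=0,\dots,T$, define
$$Z_l=\Big(\sqrt{1-l/T}\,\Phi_0,\ \ \sqrt{1-l/T}\,\mathbf q,\ \ \sqrt{l/T}\,\Phi_1,\ \ (\mathbf p-\mathbf q)/\sqrt T\Big).$$
Add to the first three blocks a bias large enough to make them nonnegative on $\mathcal X$, apply the rectifier, and call the result $Y_l$. The first three blocks are only translated, and the fourth becomes $\mathbf p/\sqrt T$. By (3), for $l<T$,
$$d_{Y_l}=d_{Z_l}-(d_{\mathbf q}+S)/T=d_{Z_{l+1}}.$$

Two Euclidean configurations with equal pairwise distances are related by an affine isometry between their affine hulls. Composing this isometry with the orthogonal projection onto the first hull gives a 1-Lipschitz affine map that sends $Y_l(x)$ to $Z_{l+1}(x)$ for every $x$. Hence a contractive network of depth $T$ sends $Z_0(x)$ to the third block of $Z_T(x)$, which is $\Phi_1(x)$.

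Now feed this network $(\Phi_0(x),0,0,0)$ in place of $Z_0(x)$. By (2) and the choice of $T$, the two omitted blocks each have norm at most $\varepsilon/2$. The network is 1-Lipschitz, so its output moves by at most $\varepsilon$. □

### 3.2. From Max–Min Formulas to Nonnegative Factorizations

Let $\tilde x$ be obtained by rounding each coordinate of $x\in\mathbb B$ towards zero to a multiple of $\varepsilon/(4\sqrt n)$. Then $\|x-\tilde x\|\le\varepsilon/4$. The rounded points form a grid $\Gamma\subset\mathbb B$ in which each coordinate takes at most $G=O(\sqrt n/\varepsilon)$ values.

For $\|w\|\le1$ and $\Delta\ge0$, put
$$J_{w,\Delta}(x,y)=\|x-y-\Delta w\|^2+\Delta^2(1-\|w\|^2).$$
Expanding the square gives
$$\|x-y\|^2-\Delta^2=J_{w,\Delta}(x,y)+2\Delta\big(w^T(x-y)-\Delta\big).\tag{4}$$
On $\Gamma\times\Gamma$, the function $J_{w,\Delta}$ has nonnegative rank at most $nG+1$, because its $i$th square equals $\sum_a\mathbf 1[x_i=a]\,(a-y_i-\Delta w_i)^2$.

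A *max–min formula* is a rooted tree whose leaves are functions $w^Tx+b$ with $\|w\|\le1$. Each inner node takes the maximum, the minimum or a fixed convex combination of its children. Every such formula is 1-Lipschitz.

**Theorem 4** *If $f$ is a max–min formula with $s$ nodes, then a contractive network $F$ of width $O(sn^{3/2}\varepsilon^{-5})$ and depth $O(s^2n^3\varepsilon^{-14})$ satisfies $|F-f|\le\varepsilon$ on $\mathbb B$.*

**Proof:** Both functions are 1-Lipschitz, so error $\varepsilon/2$ on $\Gamma$ suffices. After adding a constant, $0\le f\le2$ on $\mathbb B$.

*Step 1: a walk down the formula.* Given $(x,y)$, start at the root. At a maximum, move to the first child that attains it at $x$. At a minimum, move to the first child that attains it at $y$. At a convex combination, choose a child at random according to the weights. Let $\pi_c(x,y)$ be the probability of visiting node $c$. Each step depends on $x$ alone or on $y$ alone, so $\pi_c$ has nonnegative rank at most one.

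Consider a move from a node $g$ to its child $c$, and compare $c(x)-c(y)$ with $g(x)-g(y)$. At a maximum the increase is $g(y)-c(y)$, a nonnegative function of $y$. At a minimum it is $c(x)-g(x)$, a nonnegative function of $x$. At a convex combination its mean is zero. Summing the expected increases shows that
$$R(x,y)=\sum_{\text{leaves }c}\pi_c(x,y)\,w_c^T(x-y)-\big(f(x)-f(y)\big)\tag{5}$$
has nonnegative rank at most $s$.

*Step 2: quantizing the output.* Put $\delta=\varepsilon^2/256$, $H=\lfloor2/\delta\rfloor$ and $k(x)=\lfloor f(x)/\delta\rfloor$. Let $Q(x)\in\mathbb R^H$ have its first $k(x)$ entries equal to $\sqrt2\,\delta$ and the others zero. Then $\|Q(x)\|\le2\sqrt\delta=\varepsilon/8$. On $\Gamma$, take $\Phi_0(x)=(x,Q(x))$ and $\Phi_1(x)=\delta k(x)$. With $m=|k(x)-k(y)|$,
$$S(x,y)=\|x-y\|^2+2\delta^2m-\delta^2m^2\le5.$$

*Step 3: factorizing $S$.* Split $\Gamma\times\Gamma$ into the $(H+1)^2$ product sets on which $k(x)=k$ and $k(y)=k'$. If $k=k'$, then $S=J_{0,0}$. If $k>k'$, put $\Delta=\delta(k-k'-1)\ge0$, so that $S=\|x-y\|^2-\Delta^2+\delta^2$. Averaging (4) over the leaves and using (5), we get
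$$S=\sum_{\text{leaves }c}\pi_cJ_{w_c,\Delta}+2\Delta R+2\Delta\big(f(x)-\delta k\big)+2\Delta\big(\delta(k'+1)-f(y)\big)+\delta^2.$$
Each of the last three terms is nonnegative on this product set and depends on at most one of $x,y$. The nonnegative rank there is thus at most $s(nG+2)+3$. The case $k<k'$ is symmetric. In total, $S$ has nonnegative rank $K=O(H^2snG)=O(sn^{3/2}\varepsilon^{-5})$.

Apply Lemma 3 with accuracy $\varepsilon/8$, and feed the resulting network $(x,0)$ in place of $(x,Q(x))$. The error on $\Gamma$ is at most $\varepsilon/8+\varepsilon/8+\delta\le\varepsilon/2$. □

### 3.3. Two Pattern Sets

**Theorem 5** *Let $0\le\alpha<1$.*

*1). For every $(L,\gamma)$-separable pair and every $\varepsilon<\gamma$, there is a cascade $\Phi$ of contractive layers, with $\mathrm{poly}(L,n,1/\varepsilon)$ units, that achieves margin $\sqrt{1-\alpha^2}\,(\gamma-\varepsilon)$ and satisfies*
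$$\alpha\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\|x-y\|\qquad(x,y\in\mathbb B).\tag{6}$$

*2). For every $L$ and every $\gamma\le1/\sqrt2$, there is an $(L,\gamma)$-separable pair in $\mathbb R^{2L}$ on which no map satisfying (6) achieves margin above $\gamma\sqrt{1-\alpha^2+\alpha^2/L}$.*

**Proof:** 1). Apply Theorem 4 to (1), and let $\Psi$ be the hidden part of the network. It achieves margin $\gamma-\varepsilon$. Put $\beta=\sqrt{1-\alpha^2}$ and $\Phi(x)=(\alpha(x+\mathbf 1),\beta\Psi(x))$, where $\mathbf 1$ is the vector of ones. The first block is nonnegative on $\mathbb B$ and passes unchanged through the rectifiers. If $W$ is the first weight matrix of $\Psi$, then that of $\Phi$ is $[\alpha I,\beta W]$, which has norm at most one. The later matrices are block diagonal, and the biases of $\Psi$ are multiplied by $\beta$. Both claims follow.

2). Divide the points $\sqrt2\,\gamma e_1,\dots,\sqrt2\,\gamma e_{2L}$ equally between the classes. All distances between them are $2\gamma$. Let $x,x'$ be uniform on $\mathcal X_1$ and $y,y'$ uniform on $\mathcal X_2$, all independent. Then
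$$\begin{aligned}\|\mathbb E\Phi(x)-\mathbb E\Phi(y)\|^2&=\mathbb E\|\Phi(x)-\Phi(y)\|^2-\tfrac12\mathbb E\|\Phi(x)-\Phi(x')\|^2-\tfrac12\mathbb E\|\Phi(y)-\Phi(y')\|^2\\&\le4\gamma^2\big(1-\alpha^2(1-1/L)\big).\end{aligned}$$
The margin is at most half the distance between the class means. □

At $\alpha=1/2$, the distance guarantee of An et al., the margin is thus $0.86\gamma$ for small $\varepsilon$, whatever the number of pieces.

### 3.4. Multiple Pattern Sets

**Theorem 6** *Let nonempty sets $\mathcal X_1,\dots,\mathcal X_m\subset\mathbb B$ be partitioned into $L$ pieces in total. Let $z_1,\dots,z_m\in\mathbb R^m$ be such that, for $k\ne l$, the convex hull of each piece of $\mathcal X_k$ is at distance at least $\|z_k-z_l\|+\varepsilon$ from that of each piece of $\mathcal X_l$. Then a contractive network with $\mathrm{poly}(L,n,1/\varepsilon)$ units maps every $\mathcal X_k$ into the ball of radius $\varepsilon$ about $z_k$.*

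**Proof:** For $x\in\mathcal X_k$, take $\Phi_0(x)=\tilde x$ and $\Phi_1(x)=z_k$. Fix pieces $A\subset\mathcal X_k$ and $B\subset\mathcal X_l$, and put $\Delta=\|z_k-z_l\|$. Some $w$ with $\|w\|\le1$ satisfies $w^T(\tilde x-\tilde y)\ge\Delta$ on $A\times B$: use convex separation if $k\ne l$, and $w=0$ otherwise. With $\kappa=\min_{x\in A}w^T\tilde x$, identity (4) gives
$$S=J_{w,\Delta}(\tilde x,\tilde y)+2\Delta(w^T\tilde x-\kappa)+2\Delta(\kappa-w^T\tilde y-\Delta)$$
on $A\times B$, and the last two terms are nonnegative there. So $S\le4$ has nonnegative rank at most $L^2(nG+3)$. Apply Lemma 3 with accuracy $\varepsilon/2$ and feed the network $x$ in place of $\tilde x$. □

**Remarks.** 1). An et al. use bidirectional layers with $WW^T=I$. Padding as in their Lemma 12 puts Theorem 5 in that form, with the same margin and the same bounds (6). Their constraint forces the width to double at every layer, which is why we work with $\|W\|\le1$.

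2). In the universal MaxMin networks of Anil et al. (2019), each first-layer unit has weights of Euclidean norm at most one, and each later unit has weights of $\ell_1$ norm at most one. Unfolding such a network, and moving signs and biases to the leaves, gives a max–min formula. At any fixed depth this formula has polynomial size, so Theorem 4 simulates these networks by contractive ones at polynomial cost.

## 4. Classification Power of a Single Hidden Layer

**Theorem 7** *For every $(L,\gamma)$-separable pair, in any dimension, margin $(4L)^{-12/\gamma^2}$ is achieved by a single contractive layer. It is also achieved by a map into the unit ball of a Hilbert space that depends only on $n$, $L$ and $\gamma$.*

**Proof:** Let $Z$ be a standard Gaussian vector and $\lambda^2=2\ln(4L)/\gamma^2$. Since $\gamma\le1$, we have $\lambda^2\ge2\ln4$. Let $f$ be as in (1).

If $x\in\mathcal X_1^i$, then $f(x+Z/\lambda)>0$ unless the noise lowers some $\ell_{ij}$ by at least $\gamma$. This has probability at most $Le^{-\gamma^2\lambda^2/2}=1/4$. The same argument applies on $\mathcal X_2^j$ with the signs reversed. Put $\sigma(Z)=\mathrm{sign}f(Z/\lambda)$. Shifting the Gaussian gives
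$$g(x):=\mathbb E\big[\sigma(Z)e^{\lambda Z^Tx}\big]=e^{\lambda^2\|x\|^2/2}\,\mathbb E\,\mathrm{sign}f(x+Z/\lambda).$$
Thus $g\ge1/2$ on $\mathcal X_1$ and $g\le-1/2$ on $\mathcal X_2$. The map $x\mapsto e^{\lambda Z^Tx-\lambda^2}$ takes $\mathbb B$ into the unit ball of Gaussian $L^2$ and achieves margin
$$\tfrac12e^{-\lambda^2}=\tfrac12(4L)^{-2/\gamma^2}.\tag{7}$$
This proves the second claim.

For the first claim, use $e^{\lambda t}=\int_{\mathbb R}\lambda^2e^{\lambda b}(t-b)_+\,db$ with $t=Z^Tx$. The range $b>4\lambda$ contributes at most $e^{2\lambda t-4\lambda^2}$, whose mean is at most $e^{-2\lambda^2}$. The range $b<-4\lambda$ contributes at most $e^{-4\lambda^2}(1+\lambda+4\lambda^2)$ in mean. These sum to less than $1/8$. Hence, for $b$ uniform on $[-4\lambda,4\lambda]$ and $a=8\lambda^3e^{\lambda b}\sigma(Z)$, the function $\mathbb E[a(Z^Tx-b)_+]$ is within $1/8$ of $g$ on $\mathbb B$.

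Take $m$ independent samples. Use the units $(2m)^{-1/2}(Z_k^Tx-b_k)_+$ with output weights $\sqrt{2/m}\,a_k$. As $m\to\infty$, almost surely $WW^T\to I/2$, and the output converges to its mean uniformly on $\mathbb B$ by the law of large numbers and equicontinuity. So some contractive layer has output at least $1/4$ on $\mathcal X_1$ and at most $-1/4$ on $\mathcal X_2$. The output weights have norm at most $8\sqrt2\,\lambda^3e^{4\lambda^2}\le e^{6\lambda^2}/4$. Normalizing them gives margin $e^{-6\lambda^2}=(4L)^{-12/\gamma^2}$. □

## 5. Limits of a Single Hidden Layer

Parity on about $1/\gamma$ bits is the standard hard example, and it suggests an exponent of order $1/\gamma$. The following theorem shows that $1/\gamma^2$ is the true order.

**Theorem 8** *There is an absolute constant $c>0$ such that, whenever $\gamma\le1/32$ and $\log_2L\ge\gamma^{-8}$, the following statements hold in some dimension $n=\Theta(\gamma^{-2}\log L)$.*

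*1). On some $(L,\gamma)$-separable pair, no single contractive layer, of any width, achieves margin above $L^{-c/\gamma^2}$.*

*2). For every map from $\mathbb B$ into the unit ball of a Hilbert space, there is an $(L,\gamma)$-separable pair on which it achieves no margin above $L^{-c/\gamma^2}$.*

We shall hide the label in $q^2$ symbols so that any sixteenth of them reveals nothing about it, although each piece of the decomposition is defined by fixing only $q$ of them. The margin will be of order $q^{-1/2}$.

### 5.1. Rows of Ones and Columns of Zeros

**Lemma 9** *Let $N=2M^2$. There are two distributions on binary $N\times N$ matrices that have the same marginal on every $M\times M$ submatrix. The first is supported on matrices with a row of ones, and the second on matrices with a column of zeros.*

**Proof:** Call these two disjoint families $\mathcal R$ and $\mathcal C$. If the distributions do not exist, the convex hulls of the two families' vectors of marginals are disjoint. So there is a function $p$, a sum of functions of $M\times M$ submatrices, that is positive on $\mathcal R$ and negative on $\mathcal C$.

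Let $A$ maximize $|p|$ on $\mathcal R\cup\mathcal C$. By scaling and symmetry, assume that $A\in\mathcal R$ and $p(A)=1$. Replace each column of $A$ by zeros independently with probability $\theta$, and let $P(\theta)$ be the expected value of $p$. The random matrix always lies in $\mathcal R\cup\mathcal C$, so $|P|\le1$ on $[0,1]$. Also $P$ is a polynomial of degree at most $M$, so Markov's inequality for polynomials gives $|P'(0)|\le2M^2$. However, if $A^j$ is $A$ with column $j$ replaced by zeros, then
$$P'(0)=\sum_{j=1}^N\big(p(A^j)-p(A)\big)<-N,$$
a contradiction. □

### 5.2. From Matrices to Shares on a Plane

Let $q\ge4$ be a power of two, and put $M=q/2$, $N=q^2/2$ and $t=q^2$. The plane $\mathbb F_q^2$ has $t$ points and $2N$ nonvertical lines. Identify half of these lines with row indices and the other half with column indices. For $k=1,2$, define a distribution $\mu_k$ as follows.

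1. Draw $A$ from the $k$th distribution of Lemma 9. Draw a uniform binary matrix $U$ and put $V=A\oplus U$.
2. Give row line $i$ the $i$th row of $U$ as its *secret*, and give column line $j$ the $j$th column of $V$. Regard the secrets as elements of $\mathbb F_{2^N}$.
3. Share each secret among the $q$ points of its line by the scheme of Shamir (1979). That is, independently for each line, draw a uniform polynomial of degree at most $q/2$ whose constant term is the secret, and evaluate it at $q$ fixed distinct nonzero elements.

Each point $v$ lies on $q$ lines and so receives a string $\omega_v$ of $r=qN=q^3/2$ bits. Let $\mu_k$ be the law of $\omega=(\omega_v)_v$.

The shares on a line determine its secret, so $\omega$ determines $A$, and $\mu_1,\mu_2$ have disjoint supports. Sharings of different secrets differ at $q/2$ or more points of the line. Any $q/2$ shares of a line are uniform and independent of its secret.

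**Lemma 10** *The distributions $\mu_1$ and $\mu_2$ have the same marginal on every set $P$ of at most $t/16$ points.*

**Proof:** Call a line heavy if it meets $P$ in more than $q/2$ points. The $q$ points of a uniform nonvertical line are pairwise independent, so the number of them in $P$ has mean and variance at most $q/16$. By Chebyshev's inequality, the number of heavy lines is at most
$$q^2\,\frac{q/16}{(7q/16)^2}=\frac{16q}{49}<M.$$
Given all the secrets, the law of $(\omega_v)_{v\in P}$ depends only on those of the heavy rows $I$ and heavy columns $J$. Given $A$, the rows of $U$ in $I$ are uniform, the block $V_{I\times J}$ equals $A_{I\times J}\oplus U_{I\times J}$, and the remaining entries of $V$ in the columns $J$ are uniform and independent of these. The joint law of these secrets therefore depends only on the law of $A_{I\times J}$, which is the same for $k=1,2$. □

### 5.3. From Shares to Pattern Sets

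Let $h\ge128r=64q^3$ be an integer, let $\mathbb K=\mathbb F_{2^h}$, and fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb K\to\mathbb F_2^r$. By the Gilbert–Varshamov bound there is a code $E:\mathbb K\to\{\pm1\}^{8h}$ with minimum Hamming distance at least $2h$. Put $n=16ht$. For $\xi\in(\mathbb K\setminus\{0\})^t$ and $\zeta\in\mathbb K^t$, define
$$\omega(\xi,\zeta)=\big(\pi(\xi_v\zeta_v)\big)_v,\qquad x(\xi,\zeta)=n^{-1/2}\big((E(\xi_v))_v,(E(\zeta_v))_v\big).$$
Each $x(\xi,\zeta)$ is a unit vector in $\mathbb R^n$. Let $\mathcal X_k$ consist of those for which $\omega(\xi,\zeta)$ lies in the support of $\mu_k$.

**Lemma 11** *The sets $\mathcal X_1,\mathcal X_2$ are $\big(2^{3hq},\,1/(16\sqrt q)\big)$-separable.*

**Proof:** Group the points of $\mathcal X_1$ according to the first row of ones of their matrix $A$, together with the values $(\xi_v,\zeta_v)$ on that line. Group the points of $\mathcal X_2$ in the same way, using the first column of zeros. Each class has at most $N2^{2hq}\le2^{3hq}$ pieces.

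Take a piece $\mathcal P_1\subset\mathcal X_1$ with row $i$ and a piece $\mathcal P_2\subset\mathcal X_2$ with column $j$. On $\mathcal P_1$ the bit $U_{ij}$ is a constant $u$, and $V_{ij}=1\oplus u$. On $\mathcal P_2$ the bit $V_{ij}$ is a constant $u'$, and $U_{ij}=u'$.

Suppose that $u\ne u'$. Then the secret of line $i$ at every point of $\mathcal P_2$ differs from its value on $\mathcal P_1$. Let $z$ be the common projection of the points of $\mathcal P_1$ onto the $16hq$ coordinates that belong to line $i$, so that $\|z\|^2=1/q$. Every $y\in\mathcal P_2$ differs from $z$ in at least $(q/2)(2h)$ of these coordinates. Hence, for all $x\in\mathcal P_1$ and $y\in\mathcal P_2$,
$$\frac{z^T(x-y)}{\|z\|}\ge\sqrt q\cdot\frac{2qh}{n}=\frac1{8\sqrt q}.$$
This inequality extends to the convex hulls. If $u=u'$, then $V_{ij}$ differs between the pieces, and the same argument applies to line $j$ with the pieces exchanged. □

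Let $\psi=(\mu_1-\mu_2)/2$ and $\nu(\xi,\zeta)=2^{rt}\psi(\omega(\xi,\zeta))$. Then $\nu$ is positive on $\mathcal X_1$, negative on $\mathcal X_2$ and zero elsewhere. Expectations over $\xi$ and $\zeta$ will be uniform. For each fixed $\xi$ the string $\omega(\xi,\zeta)$ is uniform, so
$$\mathbb E_\zeta\,\nu=0,\qquad\mathbb E_\zeta|\nu|=1.\tag{8}$$

**Lemma 12** *Put $\rho=2^{-n/1024}$. Every Hilbert-space valued function $g$ of $\zeta$ satisfies*
$$\mathbb E_\xi\big\|\mathbb E_\zeta[\nu g]\big\|^2\le\rho^2\,\mathbb E_\zeta\|g\|^2.$$

**Proof:** Working in coordinates, we may assume that $g$ is real. Expand $2^{rt}\psi=\sum_\chi\hat\psi(\chi)\chi$ in the characters $\chi=\prod_v\chi_v$ of $(\mathbb F_2^r)^t$, where $\hat\psi(\chi)=\sum_\omega\psi(\omega)\chi(\omega)$. We have $|\hat\psi|\le1$. By Lemma 10, $\hat\psi(\chi)=0$ unless more than $t/16$ of the $\chi_v$ are nontrivial.

For nontrivial $\chi_v$, the functions $\zeta_v\mapsto\chi_v(\pi(\xi_v\zeta_v))$ with $\xi_v\ne0$ are distinct characters of $\mathbb K$, and hence orthonormal. By Bessel's inequality, the operator with this kernel has norm at most $(2^h-1)^{-1/2}$ between the normalized $L^2$ spaces. For trivial $\chi_v$ the norm is one. Norms multiply under tensor products, so the operator with kernel $\nu$ has norm at most
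$$2^{rt}\,2^{-(h-1)t/32}\le2^{-ht/64}=\rho.\qquad\square$$

### 5.4. Proof of Theorem 8

Let $q$ be the largest power of two not exceeding $1/(256\gamma^2)$, and let $h=\lfloor\log_2L/(3q)\rfloor$. The hypotheses give $q\ge4$ and $h\ge64q^3$. By Lemma 11 the sets are $(L,\gamma)$-separable. Moreover, $n\ge2^{20}$ and
$$\frac{\log_2L}{192\gamma^2}\le n\le\frac{\log_2L}{48\gamma^2}.\tag{9}$$

1). Consider a unit $(w^Tx+b)_+$. After changing it by a constant on $\mathbb B$, which is harmless by (8), we may assume $|b|\le\|w\|$. Write $w^Tx=a_1(\xi)+a_2(\zeta)$ with $|a_1|,|a_2|\le\|w\|$. Then
$$(w^Tx+b)_+=\int_{-2\|w\|}^{\|w\|}\mathbf 1[\theta<a_1(\xi)]\;\mathbf 1[\theta\ge-a_2(\zeta)-b]\,d\theta.$$
Lemma 12 gives $|\mathbb E[\nu\,(w^Tx+b)_+]|\le3\rho\|w\|$. If $F=b_0+\sum_ku_k(w_k^Tx+b_k)_+$ witnesses margin $\mu$, then $\nu F\ge\mu|\nu|$ pointwise. Therefore
$$\mu\le\mathbb E[\nu F]\le3\rho\sum_k|u_k|\,\|w_k\|\le3\rho\sqrt n\le2^{-n/2048},$$
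where we used $\sum_k\|w_k\|^2\le n\|W\|^2$. Now apply (9).

2). For each $\xi$, keep the points of $\mathcal X_1,\mathcal X_2$ that have this value of $\xi$, and replace their first $n/2$ coordinates by zeros. This is a translation that stays in $\mathbb B$, so the resulting pair is $(L,\gamma)$-separable. Its points $x'(\zeta)$ depend only on $\zeta$. If $\Phi$ achieves margin $\mu_\xi$ on this pair, then (8) gives $\mu_\xi\le\|\mathbb E_\zeta[\nu\,\Phi(x'(\zeta))]\|$. By Lemma 12, the right side is at most $\rho$ for some $\xi$. Apply (9) again. □

The same sets limit learning. A *correlational statistical query* of tolerance $\tau$ specifies a function $g$ with $|g|\le1$. It receives, up to an error $\tau$, the mean of $g(x)$ times the $\pm1$ label.

**Corollary 13** *The kernel perceptron learns every $(L,\gamma)$-separable pair with at most $4(4L)^{4/\gamma^2}$ mistakes. Conversely, there is an absolute $c'>0$ such that the following holds in the range and dimension of Theorem 8. Any learner restricted to at most $L^{c'/\gamma^2}$ correlational queries of tolerance at least $L^{-c'/\gamma^2}$ has error at least $1/4$, with probability at least $1/2$, for some distribution on an $(L,\gamma)$-separable pair and some valid answers.*

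**Proof:** The first claim is the perceptron mistake bound applied to (7). For the second, draw $\xi$ uniformly, and give $x'(\zeta)$ the density $|\nu(\xi,\zeta)|$ and the label $\mathrm{sign}\,\nu(\xi,\zeta)$. Put $\tau=\sqrt\rho$. By Lemma 12, a fixed query has correlation exceeding $\tau$ in absolute value for at most a fraction $\rho$ of all $\xi$.

Answer zero whenever this is valid. Fix the learner's randomness and follow the run in which all answers are zero. If it makes at most $1/\tau$ queries, then for all but a fraction $(1/\tau+1)\rho<1/2$ of all $\xi$, these answers are valid and the final classifier has correlation at most $\tau$. Its error is then at least $(1-\tau)/2\ge1/4$. Average over the learner's randomness and apply (9). □

## 6. Discussion

For pattern sets with a disjoint convex hull decomposition, depth decides how much of the margin reaches the output layer. In the range of Theorem 8, one layer keeps $L^{-\Theta(1/\gamma^2)}$ in the worst case. Two layers keep at least $\gamma/L^2$, and polynomially many keep $\gamma-\varepsilon$.

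**Related Work.** The data model and the question come from An et al. (2015). Separation by random layers was studied by Dirksen et al. (2022), Ghosal et al. (2022) and Liu & Yang (2026), the last of whom characterize separability by finite convex covers. The closest results to Theorem 4 are the density theorems of Goujon (2026) and Murari et al. (2026); see also the preprint *Depth Bounds for 1-Lipschitz Neural Networks*. To our knowledge, polynomial size for max–min formulas is new.

Several ideas in Section 3 are borrowed. The small auxiliary vector that is restored at every step of Lemma 3 is modelled on the quantum algorithm of Belovs & Yolcu (2023). The square-root interpolation of two configurations is classical (Alexander, 1985). The walk down a formula is due to Karchmer & Wigderson (1990), and Hrubeš (2012) related formula size to nonnegative rank.

For a single polyhedron with a margin, Klivans & Servedio (2008) obtain separating polynomials of degree $O(\gamma^{-1/2}\log L)$; see Patel & Vempala (2026) for recent algorithms. Theorem 8 shows that the exponent rises to $\gamma^{-2}$ when both classes have many pieces. Theorem 7 uses standard Gaussian smoothing.

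Deciding between a row of ones and a column of zeros is the problem behind symmetric alternation, which Chattopadhyay & Mande (2018) separated from small sign-rank. Section 5 adapts the block sensitivity argument of Nisan & Szegedy (1994), the duality between degree and secret sharing of Bogdanov et al. (2016), the committees of Bracha (1987), and the spectral method of Sherstov (2011) and Shi & Zhu (2009). The new step is to obtain separation of convex hulls from the distance of the sharing code.

**Implications for Practical Networks.** When the classes are unions of few convex sets, constraining every spectral norm need not reduce the certified margin below that of the decomposition, even at polynomial size. Adding width to a single layer cannot achieve this in general.

**Limitations and Future Directions.** Section 3 proves existence and gives no training algorithm. Its polynomial bounds have large exponents, which we have not optimized. The margin $\gamma$ of a decomposition may be smaller than half the distance between the classes. Theorem 8 needs $L$ to be large in terms of $\gamma$, and the case $L=\mathrm{poly}(1/\gamma)$ remains open. The lower bound of Corollary 13 covers only correlational queries, and we do not know whether unrestricted algorithms can learn the model in time $\mathrm{poly}(n)\,L^{O(1/\gamma)}$.
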